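# How Permissive Can Equilibria Be in Multiplayer Reachability Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permissive equilibrium, in the sense of Goeminne and Monmege, offers the players sets of moves such that every way of choosing among them is a Nash equilibrium (NE), or a subgame perfect equilibrium (SPE). Ordinary equilibria are degenerate examples. We ask whether reachability games on finite graphs always have substantially permissive ones.

When permissiveness is measured by penalties, they do. Every $n$-player game has a permissive SPE in which, after any history, each player pays at most $n$ times the total weight of his own edges. It uses $n^2+1$ memory states and is computable in polynomial time. The factor $n$ is optimal. Among ω-regular objectives, exactly the open ones guarantee finite penalties.

When allowed moves are compared by inclusion at every history, a most permissive NE always exists, whereas deciding whether a most permissive SPE exists is PSPACE-complete. Deciding whether some permissive NE has a maximal set of outcomes is also PSPACE-complete.

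## 1 Introduction

A system made of components with separate goals can be modelled as a *multiplayer game played on a graph*. Synthesis then looks for an *equilibrium*: a behaviour for each component that none of them wishes to abandon. An ordinary equilibrium fixes every move forever, so it says nothing about what to do when that move becomes unavailable.

For this reason, Goeminne and Monmege [11] introduced *permissive equilibria*. These consist of *multi-strategies*, which allow several moves at a time. They consider two measures of permissiveness. The quantitative one charges a *penalty* for each blocked edge. The qualitative one compares the sets of allowed moves by inclusion.

Permissive equilibria exist trivially, because ordinary equilibria qualify. However, these may block edges infinitely often, and so have infinite penalty. In zero-sum games this can be unavoidable, since a player may have to guard an edge forever. Equilibria are often sustained by threats of exactly this kind. We therefore ask: *how much permissiveness is available in every reachability game?*

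**Related works.** The qualitative view originates in [2] and penalties in [3], both for two-player zero-sum games. In [11], the existence of permissive equilibria below given unary penalty thresholds is decided in PSPACE. That work does not ask whether some finite threshold is always attainable, or which games have a most permissive equilibrium.

SPEs exist in all reachability games [13]. Bruyère, Le Roux, Pauly and Raskin [6] construct weak SPEs that reach a leaf in every subgame; see [9] for an earlier iterative method for games with terminal payoffs. Together with the idea of Section 4.2, their construction can also be used to obtain finite penalties, but on the exponential product of the game with the sets of winners.

Alluwaym, Main and Schewe [1] compute memoryless randomised SPEs in polynomial time. Their algorithm may permanently delete an exit of a cycle in which the play then stays, which costs an infinite penalty. This happens in Example 2 below. Main [12] obtains ordinary NEs with $n^2$ memory states.

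**Contribution.** We construct in polynomial time a permissive SPE with quadratic memory whose penalties are bounded in all subgames (Theorem 7). The algorithm contracts parts of the graph itself and never builds the exponential product. Its bound on penalties is attained for every number of players (Theorem 10). The winners of any given equilibrium can be preserved with the same bound on main penalties (Proposition 11), though not on retaliation penalties. The guarantee of finite penalties extends to open ω-regular objectives and to no other ω-regular ones (Proposition 12).

On the qualitative side, every permissive NE extends to a most permissive one (Theorem 13), which corrects a remark of [11]. The existence problem is PSPACE-complete for SPEs (Theorem 14), and for NEs compared by their outcomes (Theorem 15). In both problems the number of players is part of the input.

Three proofs are deferred to the appendix.

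## 2 Multiplayer reachability games

A *reachability game* consists of players $N=\{1,\dots,n\}$, a finite directed graph $(V,E)$, a partition $(V_i)_{i\in N}$ of $V$, target sets $F_i\subseteq V$, and an initial vertex $v_0$. Every vertex $v$ has a non-empty set $\mathrm{Succ}(v)$ of successors. A *sink* is a vertex whose only successor is itself.

*Histories* and *plays* are the finite and infinite paths from $v_0$. The *owner* and the *successors* of a history $h$ are those of its last vertex $\mathrm{Last}(h)$. For a path $\pi$, let $\mathrm{Visit}(\pi)$ be the set of players whose target set meets $\pi$. Player $i$ *wins* a play $\rho$ if $i\in\mathrm{Visit}(\rho)$. We then write $\mathrm{Gain}_i(\rho)=1$, and otherwise $\mathrm{Gain}_i(\rho)=0$. Two distinct plays *separate* at their longest common prefix.

A *strategy profile* $\sigma$ assigns a successor to every history. It is an *NE* if no player who loses the resulting play can win by changing the choices at the histories he owns. It is an *SPE* if the same holds when the game is resumed after an arbitrary history. Gains are always computed on the whole play.

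## 3 Permissiveness in strategies

We use the notions of [11]. A profile of multi-strategies, or *multi-profile*, $\Theta$ assigns to each history $h$ a non-empty set $\Theta(h)$ of *allowed* successors. The other successors are *blocked*. Let $\mathrm{Out}(h)$ be the set of plays that extend $h$ by allowed moves only. The *outcomes* of $\Theta$ are the plays in $\mathrm{Out}(v_0)$.

A profile $\sigma$ is *consistent* with $\Theta$ if $\sigma(h)\in\Theta(h)$ for all $h$. The multi-profile is a *permissive NE* (resp. *SPE*) if all consistent profiles are NEs (resp. SPEs). It has $m$ *memory states* if $\Theta(h)$ depends only on $\mathrm{Last}(h)$ and on the state of an $m$-state deterministic automaton reading the edges of $h$.

Write $\Theta\subseteq\Theta'$ if $\Theta(h)\subseteq\Theta'(h)$ for all $h$. Permissive NEs and SPEs are downward closed for this order. One of them is *most permissive* if it is maximal among those of its kind. A permissive NE is *outcome-maximal* if no permissive NE has a strictly larger set of outcomes.

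Edges have weights $w\colon E\to\mathbb N$, equal to $1$ in all examples. At each history, the owner pays the total weight of the edges he blocks. Let $\mathrm{Pen}_i(h)$ be the supremum, over the plays in $\mathrm{Out}(h)$, of what player $i$ pays from $h$ on. His *main penalty* is $\mathrm{Pen}_i(v_0)$. His *retaliation penalty* is the supremum of $\mathrm{Pen}_i(h)$ over the histories he owns that are not prefixes of outcomes, and is $0$ if there are none. We set
$$b_i=\sum_{v\in V_i}\Big(\sum_{u\in \mathrm{Succ}(v)}w(v,u)-\min_{u\in\mathrm{Succ}(v)}w(v,u)\Big).$$
This is the most that player $i$ can pay by moving once from each of his vertices. With unit weights, $\sum_i b_i=|E|-|V|$.

**Example 1** (from [11]). A single player owns $v_0$, which has a self-loop and an edge to his target, a sink. A permissive NE must bound the number of loops in its outcomes, so none is outcome-maximal. A permissive SPE must block the loop at infinitely many histories, and any one of these can be unblocked. So none is most permissive.

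The game is presented in [11] as having no most permissive NE either. With the order $\subseteq$ defined there, it has one: block the loop at the first step and allow everything else.

**Example 2.** Player 1 owns $v_0$, with edges to $x$ and to a sink $t_2$. Player 2 owns $x$, with a self-loop and an edge to a sink $t_1$. Let $F_i=\{t_i\}$. There is an SPE won by player 2, in which he threatens to loop forever. In every permissive NE with the outcome $v_0t_2^\omega$, he must block $(x,t_1)$ forever after $v_0x$. His main or retaliation penalty is then infinite.

Thus finite penalties cannot in general be obtained by relaxing a given equilibrium. We study the following problems.

**Problem 1** (Finite penalty problem). Does every game have a permissive equilibrium with finite main and retaliation penalties? How large must these be, and can such an equilibrium be computed efficiently?

**Problem 2** (Maximality problem). Given a game, does it have a most permissive NE, a most permissive SPE, or an outcome-maximal permissive NE?

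## 4 Characterizations of permissive equilibria

### 4.1 Conflicts

For a multi-profile $\Theta$, we record the gains that remain possible after $h$:
$$L(h)=\{(j,\mathrm{Gain}_j(\rho))\mid j\in N,\ \rho\in\mathrm{Out}(h)\}.$$

An *NE-conflict* consists of a player $i$, an outcome $\rho$ lost by $i$, and a play $\rho'$ won by $i$. The two plays must separate at a history owned by $i$, and all moves of the other players in $\rho'$ must be allowed.

An *SPE-conflict at $h$*, where $h$ is owned by $i$, is a pair of distinct successors $u,u'$ with $u\in\Theta(h)$, $(i,0)\in L(hu)$ and $(i,1)\in L(hu')$.

The next lemma is close to the characterizations in [11]. Its second half is the one-shot deviation principle [5].

**Lemma 3.** *A multi-profile is a permissive NE (resp. SPE) if and only if it has no NE-conflict (resp. SPE-conflict).*

*Proof.* A profitable deviation from a consistent profile gives an NE-conflict. Conversely, given an NE-conflict, some consistent profile follows $\rho$ and also follows $\rho'$ at the histories not owned by $i$. This profile is not an NE.

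Given an SPE-conflict, some consistent profile chooses $u$ at $h$, makes $i$ lose after $hu$, and makes him win after $hu'$. It is not an SPE.

Conversely, suppose that after some history $h$, player $i$ profitably deviates from a consistent profile $\sigma$, producing $\rho'$. Consider the prefixes of $\rho'$ that extend $h$ and after which $\sigma$ makes $i$ lose. They include $h$, and there are finitely many because $\rho'$ meets $F_i$. Let $g$ be the longest, and let $u'$ be the next vertex of $\rho'$. As $\sigma$ makes $i$ win after $gu'$, we have $u'\ne\sigma(g)$. Hence $i$ owns $g$, and there is an SPE-conflict at $g$. ∎

### 4.2 Equilibria with finite penalties

Once the winners can no longer change, all moves may be allowed. We therefore look for equilibria in which every threat soon reaches such a point. The following objects resemble the symbolic witnesses of [4] and the forests of [11]. Unlike the latter, they are not indexed by the set of players who have already won.

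**Definition 4** (Good plan). A *route* is a finite path $\pi$ such that no target of a player outside $\mathrm{Visit}(\pi)$ is reachable from $\mathrm{Last}(\pi)$. A *plan* gives a route $\pi_{i,u}$ starting in $u$ for all $i\in N$ and $u\in V$. It is *good* if, for every route $\pi$ of the plan and every player $j\notin\mathrm{Visit}(\pi)$, we have $j\notin\mathrm{Visit}(\pi_{j,u})$ whenever $u$ is a successor of a vertex of $V_j$ on $\pi$.

A plan defines a multi-profile. The current route is initially $\pi_{1,v_0}$. While it is unfinished, only its next vertex is allowed. If the owner $j$ moves to another vertex $u$, the current route becomes $\pi_{j,u}$. Once a route is finished, everything is allowed forever.

**Proposition 5.** *The multi-profile of a good plan is a permissive SPE. If each route moves from each vertex at most $k$ times, then $\mathrm{Pen}_i(h)\le k\,b_i$ for all $i$ and $h$.*

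*Proof.* Let $\pi$ be the current route at $h$. All plays in $\mathrm{Out}(h)$ have the winners $\mathrm{Visit}(h)\cup\mathrm{Visit}(\pi)$. If $\pi$ is finished, these are all the plays extending $h$, so there is no conflict at $h$.

Otherwise, a conflict at $h$ requires its owner $j$ to lie outside this set of winners. Then $j\notin\mathrm{Visit}(\pi_{j,u'})$ for every blocked successor $u'$. So $(j,1)\notin L(hu')$, and again there is no conflict.

Finally, the plays in $\mathrm{Out}(h)$ incur penalties only along the remainder of $\pi$. ∎

### 4.3 Most permissive subgame perfect equilibria

Let $h$ be owned by $i$, and let $u$ be a successor. The set $Y(hu)$ lists the gains after $hu$ that would cause a conflict at $h$. It contains:

- $(i,0)$, if $u\in\Theta(h)$ and $(i,1)\in L(hu')$ for some successor $u'\ne u$;
- $(i,1)$, if $(i,0)\in L(hu')$ for some $u'\in\Theta(h)\setminus\{u\}$.

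These constraints accumulate along allowed moves. Let $X(v_0)=\emptyset$. Let $X(hu)=X(h)\cup Y(hu)$ if $u\in\Theta(h)$, and $X(hu)=Y(hu)$ otherwise.

**Proposition 6.** *$\Theta$ is a most permissive SPE if and only if, for every history $h$ with owner $i$ and every successor $u$:*

- **(M1)** *$L(hu)\cap Y(hu)=\emptyset$;*
- **(M2)** *if $u\notin\Theta(h)$, then either $L(hu)\cap X(h)\neq\emptyset$, or $(i,0)\in L(hu)$ and $(i,1)\in L(hu')$ for some successor $u'\ne u$.*

*Proof.* Condition (M1) says that there is no SPE-conflict. Assume it holds. By downward closure, $\Theta$ is maximal if and only if allowing any single blocked move creates a conflict.

Allow $u$ at $h$. Let $P$ be the set of prefixes of $h$, including $h$ itself, from which the rest of $h$ is allowed. Each $L(g)$ with $g\in P$ becomes $L(g)\cup L(hu)$, and no other such set changes.

A new conflict at $h$ must use $u$ as its allowed move, which is the second alternative of (M2). Any other new conflict occurs at the parent of some $g\in P$. The set $Y(g)$ is unchanged, so such a conflict occurs exactly when $L(hu)$ meets $Y(g)$. The union of these sets $Y(g)$ is $X(h)$. ∎

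## 5 Computation of equilibria with finite penalties

**Theorem 7.** *Given a reachability game with $n$ players, one can compute in polynomial time a permissive SPE with at most $n^2+1$ memory states such that $\mathrm{Pen}_i(h)\le n\,b_i$ for all players $i$ and histories $h$. In particular, the main and retaliation penalties of player $i$ are at most $n\,b_i$.*

We steer every subgame towards a bottom strongly connected component (SCC). Some player may have an edge after which all remaining ways to the bottom visit his target. If we can commit him to this edge and still reach the bottom, we do so. Otherwise the edge leads to a detour that returns to his vertex, and we make this detour compulsory by contracting it.

### 5.1 Stable decompositions

Consider a partition of $V$ into *blocks*, among which are all bottom SCCs, together with a set $K\subseteq E$ of *kept* edges. The bottom SCCs are called *final* blocks, and $[v]$ denotes the block of $v$.

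The *block graph* has an arc $C\to C'$ if $C\ne C'$ and a kept edge leads from $C$ to $C'$. An *exit path* is a path of the block graph that ends in a final block, possibly with no arcs. A block is *$i$-sure* if every exit path from it contains a block meeting $F_i$.

**Definition 8** (Stable decomposition). The partition and the set $K$ form a *decomposition* if:

- **(D1)** every block has an exit path and induces a strongly connected subgraph of $(V,E)$, where singletons count as strongly connected;
- **(D2)** if $v\in V_i$ and $[v]$ is not $i$-sure, then either $\mathrm{Succ}(v)\subseteq[v]$, or $[v]=\{v\}$ and all edges from $v$ are kept.

An edge $(v,u)\in E$ with $v\in V_i$ is *tempting* if $[u]$ is $i$-sure and $[v]$ is not. A decomposition is *stable* if no edge is tempting.

**Lemma 9.** *A stable decomposition exists and can be computed in time $O(n|V||E|)$.*

*Proof.* Start with $K=E$, with the bottom SCCs as blocks, and with all other vertices as singletons. This is a decomposition.

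Suppose that $(v,u)$ is tempting, with $v\in V_i$. Then $[u]\neq[v]$. By (D2), $[v]=\{v\}$ and all edges from $v$ are kept. We build a new decomposition in which $[v]$ is $i$-sure and

$(\ast)$ for all $x\in V$ and $j\in N$, if $[x]$ was $j$-sure, then the new block of $x$ is $j$-sure.

*Case 1: some exit path from $[u]$ avoids $\{v\}$.* Remove from $K$ all edges from $v$ except $(v,u)$. Every block still has an exit path: follow an old one and, if it reaches $\{v\}$, continue with the path from $[u]$ that avoids $\{v\}$.

No exit path is created, so $(\ast)$ holds. All exit paths from $\{v\}$ now pass through $[u]$, so $\{v\}$ is $i$-sure. Condition (D2) is now vacuous for $v$, and it persists for the other vertices by $(\ast)$.

*Case 2: every exit path from $[u]$ contains $\{v\}$.* Let $S$ be the set of blocks reachable from $[u]$ in the block graph while avoiding $\{v\}$. Every arc from $S$ leads to $S$ or to $\{v\}$. Every exit path from a block of $S$ contains $\{v\}$. Hence no block of $S$ is final, and each of them reaches $\{v\}$ through $S$.

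Merge $\{v\}$ and the blocks of $S$ into one block $D$. Thanks to the edge $(v,u)$, it is strongly connected. Old exit paths project to new ones, so (D1) holds.

The block $D$ meets $F_i$, and is therefore $i$-sure. Indeed, in the old graph, go from $[u]$ to $\{v\}$ through $S$, and then follow an exit path that avoids $F_i$. As $[u]$ was $i$-sure, the first part meets $F_i$.

For $(\ast)$, take a new exit path from the block of $x$ that avoids $F_j$. We may assume it is simple. If it avoids $D$, it is an old exit path. Otherwise $D\cap F_j=\emptyset$, and the path leaves $D$ by an edge from $v$, because no other kept edge leaves $D$. Replace $D$ by a path through $S$ to $\{v\}$, starting from the old block where the exit path entered $D$ or began. This gives an old exit path from the old block of $x$ that avoids $F_j$.

For (D2), let $x$ be a vertex whose new block is not sure for its owner. Then $x\ne v$, and by $(\ast)$ one of the alternatives of (D2) held for $x$. If $x\notin D$, it still holds. If $x\in D$, either alternative gives $\mathrm{Succ}(x)\subseteq D$.

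In both cases, the number of vertices whose block is sure for their owner increases. So there are at most $|V|$ rounds, and each takes $O(n)$ graph searches. ∎

### 5.2 From decompositions to equilibria

*Proof of Theorem 7.* Fix a stable decomposition. For each player $i$ and non-final block $C$, choose a kept edge $e_i(C)$ leaving $C$. If $C$ is not $i$-sure, it starts a shortest exit path among those that avoid $F_i$. Otherwise it starts a shortest exit path.

Following $e_i$ from a block that is not $i$-sure stays among such blocks, avoids $F_i$, and decreases the first of these two distances. From an $i$-sure block, it decreases the second. Hence $e_i$ always leads to a final block without repeating a block.

The route $\pi_{i,u}$ starts in $u$ and crosses the blocks in the order given by $e_i$. In a block $C$, let $j_1<\dots<j_k$ be the players whose targets meet $C$. The route performs $k$ *legs*, possibly empty. The $\ell$-th leg is a shortest path inside $C$ to $C\cap F_{j_\ell}$. If $C$ is final or $k=n$, the route then ends. Otherwise, one more leg goes by a shortest path inside $C$ to the source of $e_i(C)$ and takes this edge.

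This is a route: at its end, either all players have won, or it lies in a bottom SCC and has visited every target set meeting that SCC. Moreover, $\mathrm{Visit}(\pi_{i,u})$ consists exactly of the players whose targets meet one of the blocks crossed.

*The plan is good.* Let $v\in V_j$ lie on a route $\pi$ with $j\notin\mathrm{Visit}(\pi)$. Not all players win, so $\pi$ ends in a final block. Its blocks from $[v]$ on form an exit path that avoids $F_j$, so $[v]$ is not $j$-sure. By stability, neither is $[u]$ for any $u\in\mathrm{Succ}(v)$. Hence $\pi_{j,u}$ avoids $F_j$.

*Penalties.* A route crosses each block at most once and performs at most $n$ legs in it. Each leg moves from each vertex at most once. So Proposition 5 applies with $k=n$.

*Memory.* In each block, fix a shortest-path forest for each destination. The next move then depends only on the current vertex, the player $i$ and the number $\ell\le n$ of the current leg. The pair $(i,\ell)$ can be updated on reading an edge, whether or not it was the prescribed one. One further state records that a route is finished. All these tables are computable in polynomial time. ∎

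### 5.3 Optimality and scope

**Theorem 10.** *For all $n,m\ge1$ there is an $n$-player game with unit weights and $b_1=m$ in which every permissive NE with finite main penalties satisfies $\mathrm{Pen}_1(v_0)\ge n\,b_1$ and needs at least $n$ memory states.*

*Proof.* Take a path
$$v_0=c_1\to\dots\to c_m\to x_2\to\dots\to x_n\to t_1,$$
where $t_1$ is a sink. Add a self-loop on each $c_k$, and a detour $x_j\to t_j\to c_1$ for each $j\geq2$. Player $j\ge2$ owns $x_j$, player 1 owns the rest, and $F_j=\{t_j\}$ for all $j$.

Let $T$ be the set of prefixes of outcomes of a permissive NE with finite main penalties. We use three facts.

1. *Every $h\in T$ extends within $T$ to $t_1$.* The sum of all penalties paid so far is a bounded integer on $T$. Choose an extension of $h$ in $T$ that maximises it. Beyond this extension nothing is blocked, and $t_1$ is reachable from every vertex.
2. *An outcome that visits $t_1$ visits every $t_j$.* It passes through $x_j$, where player $j$ could otherwise deviate.
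3. *No outcome stays forever in some $c_k$.* Such an outcome is lost by player 1. As its penalty is finite, the forward edge is allowed at some point of the final loop. Fact 1 then gives an NE-conflict.

From any history of $T$ ending in $c_1$, take each self-loop for as long as it is allowed and then move forward. By Fact 3, this crosses $c_1,\dots,c_m$ and costs player 1 at least $m$. While some $t_j$ with $j\geq 2$ is unvisited, Facts 1 and 2 let us return to $c_1$ within $T$. The first return uses exactly one detour. We can therefore cross $n$ times, at cost at least $nm$.

By Fact 2, a shortest history of $T$ ending in $t_1$ visits $c_1$ at least $n$ times. The memory states at these visits are distinct, since otherwise it could be shortened. ∎

Example 2 shows that prescribed winners may be incompatible with finite penalties. If retaliation penalties are left unconstrained, this difficulty disappears.

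**Proposition 11.** *If all players of $\mathrm{Win}\subseteq N$ win the outcome of some NE (resp. SPE), then they win all outcomes of some permissive NE (resp. SPE) with $\mathrm{Pen}_i(v_0)\le n\,b_i$ for every $i$.*

Finally, label the vertices by letters of a finite alphabet $\Sigma$, and let each player win the plays whose label belongs to his own language. A language is *open* if it has the form $U\Sigma^\omega$ with $U\subseteq\Sigma^*$.

**Proposition 12.** *Every game on a finite graph with open ω-regular objectives has a permissive SPE with finite main and retaliation penalties. For every ω-regular language that is not open, some one-player game with this objective has no permissive NE with finite main penalty.*

## 6 Existence of most permissive equilibria

### 6.1 Most permissive Nash equilibria

The union of a chain of permissive NEs need not be a permissive NE, as Example 1 shows. We therefore maximise in two stages, starting away from the outcomes.

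**Theorem 13.** *In a reachability game, every permissive NE is contained in a most permissive NE.*

*Proof.* Let $\Theta$ be a permissive NE, and let $T$ be the set of prefixes of its outcomes. Consider the permissive NEs that contain $\Theta$ and agree with it on $T$. They all have the same outcomes.

Suppose that the union of a chain of them has an NE-conflict $(i,\rho,\rho')$. Take a prefix of $\rho'$ long enough to leave $\rho$ and to meet $F_i$. Some member of the chain allows all moves of the other players in this prefix. Extending the prefix by allowed moves gives a conflict for that member, which is impossible. By Zorn's lemma, the family has a maximal element $\Theta_1$.

Let $\Theta'\supseteq\Theta_1$ be any permissive NE. Resetting $\Theta'$ to $\Theta$ on $T$ gives a member of the family that contains $\Theta_1$, and hence equals $\Theta_1$. So $\Theta'$ adds only moves that leave $T$.

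A play contains at most one such move, so a conflict involves at most two. Consequently, the union of any chain of permissive NEs containing $\Theta_1$ has no conflict. A second application of Zorn's lemma concludes. ∎

### 6.2 Most permissive subgame perfect equilibria

**Theorem 14.** *Deciding whether a reachability game has a most permissive SPE is PSPACE-complete.*

*Proof.* **Upper bound.** We define a game in which Prover builds $\Theta$ and announces the sets $L(h)$, while Refuter chooses the history. A set $L\subseteq N\times\{0,1\}$ *fits* $I\subseteq N$ if it contains a pair for every player and contains no $(j,0)$ with $j\in I$.

Positions are tuples $(v,I,L,X)$ where $L$ fits $I$. Initially $v=v_0$, $I=\mathrm{Visit}(v_0)$ and $X=\emptyset$, and Prover chooses $L$. At a position with $v\in V_i$, she chooses:

- a non-empty set $A\subseteq\mathrm{Succ}(v)$;
- for each successor $u$, a set $L_u$ that fits $I_u=I\cup\mathrm{Visit}(u)$, such that $L=\bigcup_{u\in A}L_u$;
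- for each $j$ with $(j,1)\in L$, a *pointer* $p_j\in A$ with $(j,1)\in L_{p_j}$.

These data determine sets $Y_u$ and $X_u$ as in Section 4.3, and they must satisfy (M1) and (M2). Refuter then picks any successor $u$, and the game moves to $(u,I_u,L_u,X_u)$.

This step is *$j$-good* if $u\notin A$, or $j\in I$, or else $(j,0)\in L$ and $u$ is not a pointer of $j$. Prover wins if, for every $j$, infinitely many steps are $j$-good.

*From an equilibrium to a winning strategy.* Given a most permissive SPE, Prover announces its true sets. For $j\notin I$, she points along a shortest allowed path to $F_j$. Her moves are legal by Proposition 6.

Suppose that eventually no step is $j$-good. Then the play is lost by $j$ and eventually uses only allowed moves, so eventually $(j,0)\in L$ at every step. Hence Refuter eventually always follows $p_j$. This leads to $F_j$, a contradiction.

*From a winning strategy to an equilibrium.* A winning strategy defines a multi-profile $\Theta$ and announced sets $\hat L(h)$, which can only decrease along allowed moves. By Proposition 6, it suffices to show that $\hat L(h)=L(h)$.

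- If $(j,0)\in\hat L(h)$, this pair stays announced along some play of $\mathrm{Out}(h)$. As the announced sets fit, $j$ loses that play.
- If $(j,1)\in\hat L(h)$, follow the pointers $p_j$. Some step is $j$-good, which can only be because $j\in I$. So $(j,1)\in L(h)$.
- If $(j,0)\in L(h)$, take a play of $\mathrm{Out}(h)$ lost by $j$. It has a $j$-good step after $h$, at which $(j,0)$ must be announced. So $(j,0)\in\hat L(h)$.
- If $(j,1)\in L(h)$, some allowed extension of $h$ has $j\in I$. The pair $(j,1)$ is announced there, and hence at $h$.

*Solving the game.* When Refuter picks $u\notin A$, we insert a *restart position*. It records only $u$, $I_u$, $i$, the set $X_u\subseteq\{(i,1)\}$, the pairs of $L_u$ that concern $i$, and one element of $L_u\cap X$ if there is one. From there, Prover chooses $L_u$ afresh. It must fit $I_u$, have the same pairs for $i$, and contain the recorded element.

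Her previous move would have been legal with this new set, and would have given the same positions for the other successors. She can therefore anticipate the new choice, and the winner is unchanged. A counter modulo $n$ then turns the winning condition into a Büchi condition.

Every path without a repeated position now has polynomial length. Indeed, $I$ takes at most $n+1$ values along it, and there are polynomially many restart positions for each value. Between restarts, $I$ and $X$ increase and $L$ decreases, so the triple $(I,L,X)$ changes at most $5n$ times.

As in [8], stop the game at the first repeated position, and let Prover win if the resulting cycle is accepting. Büchi games are positionally determined [10], and a positional winning strategy of either player also wins the stopped game. Positions and moves have polynomial size and can be checked in polynomial time. So the problem is in alternating polynomial time, which equals PSPACE [7].

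**Lower bound.** Let $\varphi$ be a quantified Boolean formula in prenex conjunctive normal form, with variables $x_1,\dots,x_m$ and clauses $1,\dots,k$. We first build a game $G_\varphi$ in the style of [4]. Its players are $\exists$, $\forall$ and one player per clause.

The initial vertex is $q_1$. Vertex $q_\ell$ belongs to the quantifier of $x_\ell$ and leads to two literal vertices $x_\ell$ and $\neg x_\ell$. Both lead to $q_{\ell+1}$, where $q_{m+1}=d_1$. For $c\le k$, vertex $d_c$ belongs to clause player $c$ and leads to $d_{c+1}$ and to a sink $\bot$. The vertex $d_{k+1}=\top$ is a sink.

The target of $\exists$ is $\top$, and that of $\forall$ is $\bot$. The targets of $c$ are $\bot$ and the literals of clause $c$.

If $\varphi$ is true, $G_\varphi$ has an SPE lost by $\forall$. In it, each clause player moves to $\bot$ exactly when he has not yet won, and the quantifier players use backward induction.

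If $\varphi$ is false, $\forall$ wins in every SPE. He can force an assignment that falsifies some clause $c$. The SPE cannot then lead to $\top$, because $c$ would deviate.

Now add a new initial vertex $s$, owned by $\forall$, with a self-loop and an edge to $q_1$.

*Suppose that $\varphi$ is true.* The game $G_\varphi$ has finitely many multi-profiles. Choose one that is maximal among the permissive SPEs all of whose outcomes are lost by $\forall$. Use it after every history $s^pq_1$, and always allow both edges at $s$. There is no conflict. A strictly larger permissive SPE would allow a play won by $\forall$ after some $s^pq_1$. Together with $s^\omega$, this would give a conflict at $s^p$. So our SPE is most permissive.

*Suppose that $\varphi$ is false*, and take any permissive SPE. For every $p$, player $\forall$ wins all plays in $\mathrm{Out}(s^pq_1)$. As there is no conflict, $s^\omega$ belongs to no $\mathrm{Out}(s^p)$. So the loop is blocked at infinitely many histories $s^p$. Allow it at one of them. Player $\forall$ still wins all plays in every $\mathrm{Out}(s^p)$, so no conflict appears. Hence no permissive SPE is maximal. ∎

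### 6.3 Outcome-maximal Nash equilibria

Theorem 13 exploits permissiveness at histories that no outcome reaches. If only outcomes are compared, the problem for NEs becomes as hard as the one for SPEs.

**Theorem 15.** *Deciding whether a reachability game has an outcome-maximal permissive NE is PSPACE-complete.*

## 7 Conclusion

The two measures of permissiveness behave very differently in reachability games. Finite penalties are always attainable, in all subgames at once, in polynomial time and with the optimal worst-case bound $n\,b_i$. Maximality can fail for SPEs and for sets of outcomes of NEs, and deciding whether it does is PSPACE-complete.

Two questions remain. The memory needed for finite penalties lies between $n$ and $n^2+1$ states. Our hardness proofs use unboundedly many players, and we have not determined the complexity of the maximality problem when their number is fixed.

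## A Proofs of Section 5

*Proof of Proposition 11.* Let $\sigma$ be the given equilibrium and $\rho$ its outcome. Choose a prefix $h$ of $\rho$ with $\mathrm{Visit}(h)=\mathrm{Visit}(\rho)$. Let $\Theta$ behave like $\sigma$, except that from $h$ on it behaves like the equilibrium of Theorem 7 started in $\mathrm{Last}(h)$.

No conflict arises from $h$ on, since the past only makes some gains constantly $1$. At a strict prefix of $h$, the allowed continuations have at least the winners of $\rho$, and the other continuations are unchanged. A conflict there would thus be a conflict of $\sigma$. Nothing changes elsewhere, so $\Theta$ is a permissive NE (resp. SPE).

This multi-profile forces a single history $\pi$ and then allows everything. All its outcomes have the same winners, who include $\mathrm{Win}$. We shorten $\pi$ by two operations.

- If all players have won at a strict prefix of $\pi$, allow everything from there on.
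- If two prefixes $g$ and $g'$ of $\pi$, with $g$ shorter, have the same last vertex and the same set $\mathrm{Visit}$, let $\Theta$ behave after $g$ as it did after $g'$.

In the first case all later gains equal $1$, and in the second the two subgames are identical. Neither operation changes the winners of the outcomes, so neither creates a conflict.

When neither applies, the strict prefixes of $\pi$ have distinct pairs $(\mathrm{Last},\mathrm{Visit})$. Their sets $\mathrm{Visit}$ form a chain of proper subsets of $N$, which has at most $n$ elements. So $\pi$ moves from each vertex at most $n$ times. ∎

*Proof of Proposition 12.* An ω-regular language $\Omega$ has finitely many residuals $x^{-1}\Omega$. If it is open, a word belongs to it exactly when some prefix has the residual $\Sigma^\omega$. Taking the product of the game with the automata of residuals thus gives a finite reachability game with the same histories, gains and penalties. Theorem 7 applies to it.

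If $\Omega$ is not open, its intersection with the closure of its complement is a non-empty ω-regular language. This intersection contains an ultimately periodic word, which we can write as $xy^\omega$ with $x,y$ non-empty and $x^{-1}\Omega=(xy)^{-1}\Omega$. This residual is not $\Sigma^\omega$, so it misses some ultimately periodic word $z$. Thus $xy^\omega\in\Omega$, while $xy^kz\notin\Omega$ for all $k$.

Take a lasso spelling $xy^\omega$, with an extra edge from the last vertex of its cycle to a lasso spelling $z$. One player owns every vertex. His only winning play never takes the extra edge, and it must be the only outcome of any permissive NE. So this edge is blocked infinitely often along that outcome. ∎

## B Proofs of Section 6

*Proof of Theorem 15.* Let $W_i$ be the set of vertices from which player $i$ can force a visit to $F_i$. A *tree* is a non-empty prefix-closed set of histories without leaves. We first restate the characterization of [11]. A tree $T$ is the set of prefixes of outcomes of a permissive NE if and only if, for every $i$:

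- **(N1)** player $i$ wins every branch that visits $V_i\cap W_i$;
- **(N2)** branches that separate at a history owned by $i$ have the same gain for $i$.

Both conditions are necessary, since a violation gives a profitable deviation.

For sufficiency, allow exactly the moves of $T$ at histories of $T$. After player $i$ leaves $T$, let the others play a strategy that avoids $F_i$ from every vertex outside $W_i$. Suppose that $(i,\rho,\rho')$ is a conflict. By (N2), $\rho'$ leaves $T$, at a history $h$ that must be owned by $i$. Some branch through $h$ is lost by $i$: either $\rho$ itself passes through $h$, or (N2) applies. So $i\notin\mathrm{Visit}(h)$, and $\mathrm{Last}(h)\notin W_i$ by (N1). Then $i$ loses $\rho'$, a contradiction.

The conditions are inherited by subtrees. Hence a tree satisfying them is maximal if and only if no single play can be added to it.

**Upper bound.** For $hu\in T$ with $h$ owned by $i$, redefine $Y(hu)$ as follows. It contains $(i,1-b)$ whenever $(i,b)\in L(hu')$ for another child $hu'\in T$. It also contains $(i,0)$ if $\mathrm{Last}(h)\in W_i$. Let $X(v_0)=\emptyset$ and $X(hu)=X(h)\cup Y(hu)$. Then (N1) and (N2) say that $L(hu)\cap Y(hu)=\emptyset$ throughout $T$.

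A play $\rho$ that leaves $T$ at $h$ can be added if and only if:

- no pair $(j,\mathrm{Gain}_j(\rho))$ belongs to $X(h)$;
- $(i,1-\mathrm{Gain}_i(\rho))\notin L(h)$, where $i$ owns $h$;
- $\rho$ is won by every $j$ such that $\rho$ visits $V_j\cap W_j$ from $h$ on.

Whether such a play exists depends only on $\mathrm{Last}(h)$, $\mathrm{Visit}(h)$, $L(h)$, $X(h)$ and the allowed successors. It can be tested in polynomial space by searching $V\times2^N$ on the fly.

We use the game of Theorem 14, with Refuter restricted to allowed successors. Condition (M1) uses the new sets $Y$, and (M2) is replaced by the requirement that no such play exists. The proof that the announced sets are exact is unchanged. There are no restarts, so the stopped game has polynomial depth. A depth-first search evaluates it in polynomial space.

**Lower bound.** Take $\varphi$ as before, with the same vertices $q_\ell$, $x_\ell$ and $\neg x_\ell$. Unless stated otherwise, vertices belong to a player with an empty target set.

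For each existential variable $x_\ell$, add a player whose only target is the literal vertex $x_\ell$. He owns one new vertex $a_\ell$, inserted just before $q_\ell$ and joined to it by two parallel paths of length two. The game starts at the first vertex of the gadget of $x_1$.

After the last variable comes a path $y_1\to t_1\to\dots\to y_k\to t_k$, where $t_k$ is a sink and each $y_c$ has a self-loop. Clause player $c$ owns $y_c$. His targets are $t_c$ and the literals of clause $c$.

In this game, (N1) and (N2) amount to two requirements. A branch that stays forever in $y_c$ must satisfy clause $c$. Branches that separate at $a_\ell$ must give the same value to $x_\ell$.

*Suppose that $\varphi$ is true.* Fix a winning strategy for the existential variables, and take all plays whose assignment follows it. This tree meets both requirements. Any other play first departs from the strategy at some existential $x_\ell$. It then disagrees on $x_\ell$ with a branch from which it separates at $a_\ell$. So the tree is maximal.

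*Suppose that $\varphi$ is false* and that $T$ is maximal. A play that reaches $t_k$ and leaves $T$ at a universal $q_\ell$ or at some $y_c$ could be added without violating either requirement. So $T$ blocks no move at these vertices. Following a winning strategy for the universal variables, we find in $T$ an assignment that falsifies some clause $c$. The tree then contains a branch with this assignment that stays forever in $y_c$, a contradiction. ∎
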